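\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\sae}{\textsc{Sample\-And\-Expand}\xspace}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Shift the Midpoint: A Short Proof of the Quality Guarantees
for Near-rank-1 Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shift the Midpoint}
\institute{}
\maketitle

\begin{abstract}
The \sae method of Ciaperoni, Gionis, and Mannila finds submatrices that are
close to rank $1$. Their main theorem bounds the approximation error in the max,
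Frobenius, and spectral norms, in terms of an anchor row and an anchor column.
We derive every one of these bounds, with the same or a better constant, from a
single entry-wise estimate given by the triangle inequality. One explicit matrix
meets all the row bounds, and another meets all the column bounds. The original
wording asks one matrix to meet both sets of bounds, and we show by example that
this is impossible. It becomes possible if the Frobenius bound is multiplied by
$\sqrt2$, and no smaller factor suffices.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Low-rank approximation summarizes a data matrix by a few vectors. A matrix that
has no good summary of this kind may still contain large submatrices that do.
Ciaperoni, Gionis, and Mannila~\cite{cgm} introduced \sae to find such
submatrices. In the rank-$1$ case, their method returns a submatrix whose rows
have nearly constant ratios to an \emph{anchor row}, and whose columns have
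nearly constant ratios to an \emph{anchor column}. Their main
result~\cite[Theorem~1]{cgm} converts these conditions into error bounds.

\spara{The existing proof.}
The only proof we are aware of is the original one, which projects each row onto
the anchor row. It first expresses the projection error through the sine of an
angle and treats $2\times2$ matrices. It then passes from ratios to
determinants, and from determinants to sines by deriving Lagrange's identity.
This establishes the Frobenius and spectral bounds.

The max norm is handled by a separate computation, which assumes that the
residual is orthogonal to the anchor row on each \emph{pair} of coordinates.
With three or more columns this can fail, and so can the bound. Projecting
$(1,1,1+\delta)$ onto $(1,1,1)$ leaves an error of $2\delta/3$ in the last
entry, whereas the theorem promises $\delta/2$.

\spara{Our approach.}
We work with the ratios throughout. To approximate a row, we multiply the anchor
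row by the midpoint of the range of the ratios. If one entry carries more than
half of the squared norm of the anchor row, we first shift the midpoint toward
the ratio at that entry. The triangle inequality bounds each entry of the error.
The largest of these bounds gives the max-norm guarantee, and the sum of their
squares gives the Frobenius guarantee. No projections, angles, or determinants
are needed.

\spara{Our contributions.}
\begin{itemize}
\item We give a half-page proof of all the bounds of \cite[Theorem~1]{cgm}
(Theorem~\ref{th:main}). It closes the gap described above. It also improves the
max-norm bound, which no longer depends on the smallest entry of the anchor.
\item We show that the two minima in the original statement cannot always be met
by the same matrix (Proposition~\ref{prop:example}). Theorem~\ref{th:main} covers
every combination of the original bounds that holds in general.
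\item As a supplement, we find the exact cost of insisting on one matrix, which
is a factor of $\sqrt2$ in the Frobenius bound (Theorem~\ref{th:single}).
\end{itemize}

\spara{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:problem} recalls
the bounds to be proved. We construct the approximations in
Section~\ref{sec:algorithm}, state their guarantees in
Section~\ref{sec:analysis}, and conclude in Section~\ref{sec:conclusion}. The
whole proof of Theorem~\ref{th:main} is in Appendix~\ref{ap:main}.

\section{Related Work}\label{sec:related}

\noindent\textbf{Local low-rank approximation.}
Doan and Vavasis~\cite{doan} search for near-rank-$1$ submatrices with a convex
program, and Dang et al.~\cite{dang} detect low-rank submatrices by sampling.
The method and the bounds studied here are due to Ciaperoni et al.~\cite{cgm}.
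So is the plan of fitting each row separately by a multiple of the anchor row,
which we keep. We change the choice of the multiple and its analysis.

\spara{Approximation in the max norm.}
Gillis and Shitov~\cite{gillis} and Morozov et al.~\cite{morozov} study optimal
rank-$1$ approximation in the max norm, including the subproblem of fitting one
vector by a multiple of another. Our coefficient need not be optimal for that
subproblem, since it must serve two norms. In the proof of
Theorem~\ref{th:single}, we also use as a starting point the classical cross
approximation built from one row and one column~\cite{goreinov}.

\spara{Variance of bounded quantities.}
Comparing numbers with the midpoint of their range is the standard proof of
Popoviciu's variance inequality~\cite{popoviciu}, and we borrow this idea.
Refinements that take unequal weights into account are known as discrete Gr\"uss
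inequalities~\cite{andrica}. The Euclidean half of our Lemma~\ref{lemma:row} is
an inequality of this kind, and its statement is not new. What we add is one
explicit coefficient that yields both halves. None of the results mentioned in
this section is assumed in our proofs.

\section{Preliminaries}\label{sec:preliminaries}

\noindent\textbf{Notation and basic definitions.}
For vectors, $\norm{\cdot}_2$ is the Euclidean norm and $\norm{\cdot}_\infty$ is
the largest absolute value of an entry. For matrices, $\norm{\cdot}_{\max}$,
$\norm{\cdot}_F$, and $\norm{\cdot}_2$ are the entry-wise max norm, the Frobenius
norm, and the spectral norm. Every matrix satisfies
$\norm{\E}_2\le\norm{\E}_F$. For a vector $\vx$ without zero entries, let
\[
g_{\max}(\vx)=\frac{\max_j|x_j|^3}{2\min_j x_j^2}
\qquad\text{and}\qquad
g_F(\vx)=\frac{\sum_{j<k}x_j^2x_k^2}{\norm{\vx}_2^2}.
\]
Note that $\norm{\vx}_\infty/2\le g_{\max}(\vx)$. The \emph{midpoint} of finitely
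many numbers is the average of the smallest and the largest.

\spara{The output of \sae.}
The method receives a matrix $\D\in\mathbb{R}^{n\times m}$ and a tolerance
$\delta>0$. It picks an anchor position $(a,b)$ in a sampled $2\times2$ submatrix
with small determinant. We assume that row $a$ and column $b$ contain no zeros;
in~\cite{cgm}, such zeros are perturbed.

In each row $i$, the method marks a largest set of positions, including column
$b$, on which the ratios $D_{ij}/D_{aj}$ differ pairwise by at most $\delta$. In
each column $j$, it marks a largest set of positions, including row $a$, on which
the ratios $D_{ij}/D_{ib}$ do so. It returns a largest submatrix
$\X\in\mathbb{R}^{n'\times m'}$ all of whose positions are marked twice. As
in~\cite{cgm}, the guarantees concern this exact version of the last step.

All positions of row $a$ and column $b$ are marked twice, so by maximality both
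take part in $\X$. Let $\vr$ and $\vc$ be the corresponding row and column of
$\X$, which we continue to index by $a$ and $b$. By construction,
\begin{equation}\label{eq:ratios}
\Bigl|\frac{X_{ij}}{r_j}-\frac{X_{ik}}{r_k}\Bigr|\le\delta
\quad\text{and}\quad
\Bigl|\frac{X_{ij}}{c_i}-\frac{X_{\ell j}}{c_\ell}\Bigr|\le\delta
\qquad\text{for all } i,\ell,j,k .
\end{equation}
Our upper bounds use no other property of the method.

\section{Problem Formulation}\label{sec:problem}

Theorem~1 of~\cite{cgm} asserts that there is a rank-$1$ matrix $\Xh$ whose error
$\E=\X-\Xh$ satisfies
\begin{gather}
\norm{\E}_{\max}\le
\min\bigl\{\delta g_{\max}(\vr),\ \delta g_{\max}(\vc)\bigr\},
\label{eq:max}\\
\norm{\E}_2\le\norm{\E}_F\le
\min\Bigl\{\delta\sqrt{(n'-1)g_F(\vr)},\ \delta\sqrt{(m'-1)g_F(\vc)}\Bigr\}.
\label{eq:frob}
\end{gather}
Each minimum combines a \emph{row bound}, involving $\vr$, with a \emph{column
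bound}, involving $\vc$. The argument in~\cite{cgm} addresses the two row bounds
with one matrix. It then obtains the two column bounds by symmetry, and thus with
another matrix. Our task is to prove the four bounds and to determine which of
them can be met together.

\spara{Variants of the statement.}
In~\cite{cgm}, inequality~\eqref{eq:frob} is printed with $n,m$ in place of
$n',m'$, and the anchors may also be read as a full row and column of $\D$. Both
changes only weaken the bounds, because appending an entry $z$ to a vector $\vx$
decreases neither $g_{\max}$ nor $g_F$. This is clear for $g_{\max}$. For $g_F$,
write $g_F(\vx)=N/S$ with $S=\norm{\vx}_2^2$. The new value is
$(N+z^2S)/(S+z^2)$, which is at least $N/S$ since $N\le S^2$. Hence it suffices
to treat \eqref{eq:max} and~\eqref{eq:frob} as written.

\section{Algorithm}\label{sec:algorithm}

To approximate a vector $\vy$ by a multiple $t\vx$ of an anchor $\vx$, number the
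coordinates so that $|x_1|=\norm{\vx}_\infty$. Compute the ratios $q_j=y_j/x_j$
and their midpoint $\mu$, and set
\begin{equation}\label{eq:t}
t=\mu+(2\theta-1)(q_1-\mu),
\qquad\text{where}\quad
\theta=\max\Bigl\{\frac12,\ \frac{x_1^2}{\norm{\vx}_2^2}\Bigr\}.
\end{equation}
Thus $t=\mu$ unless $x_1$ dominates the anchor, and $t$ moves toward $q_1$ as the
dominance grows.

Applying this rule to each row of $\X$, with $\vx=\vr$, gives a matrix $\Xh^r$.
Applying it to each column, with $\vx=\vc$, gives a matrix $\Xh^c$. Both are
computed in $O(n'm')$ time, and both retain the interpretation in terms of a
single row or column of the data.

\section{Analysis}\label{sec:analysis}

We first state the guarantees for $\Xh^r$ and $\Xh^c$, and then explain why two
matrices are needed.

\subsection{Approximation Error Guarantees}

The midpoint is within $\delta/2$ of every ratio, which is enough for the max
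norm. However, $g_F(\vx)$ stays bounded when a single entry of $\vx$ grows, so the
Frobenius bound requires a closer fit at that entry. The shift in~\eqref{eq:t}
provides this fit, and the other entries are small enough to absorb its cost.

\begin{theorem}\label{th:main}
Let $\X\in\mathbb{R}^{n'\times m'}$ be returned by \sae with tolerance $\delta$,
anchor row $\vr$, and anchor column $\vc$. Then $\Xh^r$ and $\Xh^c$ have
rank~$1$, and the errors $\E^r=\X-\Xh^r$ and $\E^c=\X-\Xh^c$ satisfy
\begin{align*}
\norm{\E^r}_{\max}&\le\tfrac{\delta}{2}\norm{\vr}_\infty\le\delta g_{\max}(\vr),
&\norm{\E^r}_2\le\norm{\E^r}_F&\le\delta\sqrt{(n'-1)g_F(\vr)},\\
\norm{\E^c}_{\max}&\le\tfrac{\delta}{2}\norm{\vc}_\infty\le\delta g_{\max}(\vc),
&\norm{\E^c}_2\le\norm{\E^c}_F&\le\delta\sqrt{(m'-1)g_F(\vc)}.
\end{align*}
In particular, each of \eqref{eq:max} and~\eqref{eq:frob} holds for one of these
two matrices.
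\end{theorem}

If the two minima are attained by the same anchor, then one matrix satisfies both
\eqref{eq:max} and~\eqref{eq:frob}. The bound $\frac\delta2\norm{\vr}_\infty$
improves on $\delta g_{\max}(\vr)$ by the factor $\max_j r_j^2/\min_j r_j^2$.

\subsection{Combining Row and Column Bounds}

If the minima are attained by different anchors, the two requirements may
conflict. For a real number $L>1$ and an integer $k\ge1$, consider the
$3\times(k+2)$ matrix
\[
\D_{L,k}=\begin{pmatrix}
2&\;L\;&1&\cdots&1\\
2&\;L\;&2&\cdots&2\\
2&\;L\;&0&\cdots&0
\end{pmatrix}.
\]

\begin{proposition}\label{prop:example}
On input $\D_{L,k}$ with $\delta=1$, \sae can choose the anchor $(1,1)$, and it
then returns $\X=\D_{L,k}$. Every matrix $\Xh$ of rank at most $1$ that meets the
column bound in~\eqref{eq:max} has
\[
\norm{\X-\Xh}_2^2\ge\frac{2k(L-1)^2}{L^2+1},
\qquad\text{whereas}\qquad
\delta^2(n'-1)g_F(\vr)<k+L^2+4 .
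\]
\end{proposition}

For $L=7$ and $k=125$, the two right-hand sides are $180$ and $178$. Hence no
rank-$1$ matrix meets both the column bound in~\eqref{eq:max} and the row bound
in~\eqref{eq:frob}. Read literally, with one $\Xh$ for both displays,
\cite[Theorem~1]{cgm} is therefore false. Since $\X$ is the entire input, this
applies to all the variants in Section~\ref{sec:problem}.

The transposed example rules out the row bound in~\eqref{eq:max} together with
the column bound in~\eqref{eq:frob}. A set of bounds that contains neither of
these two pairs involves only one anchor or only one of the two displays.
Theorem~\ref{th:main} supplies a single matrix for every such set. It thus proves
every combination of the four bounds that is true in general.

\section{Conclusion}\label{sec:conclusion}

The rank-$1$ guarantees of \sae follow from one entry-wise estimate, once each
row or column is fitted with a shifted midpoint of its ratios. The same argument
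sharpens the max-norm bound. The row and column guarantees must, in general, be
met by different matrices. It would be interesting to know whether an equally
direct choice of coefficients gives good Frobenius bounds with several anchor
rows.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Additional Analysis}\label{ap:additional}

A user may want one approximation that is accurate with respect to both anchors.
The next result shows how much the original statement must be relaxed for this
purpose. It is not needed for Theorem~\ref{th:main}.

\begin{theorem}\label{th:single}
For $\X$ as in Theorem~\ref{th:main}, there is a rank-$1$ matrix that
satisfies~\eqref{eq:max} and also satisfies~\eqref{eq:frob} with the minimum
multiplied by $\sqrt2$. No smaller constant has this property for all $\X$.
\end{theorem}

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

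We begin with a single row.

\begin{lemma}\label{lemma:row}
Let $\vx$ have no zero entries, and let the ratios $q_j=y_j/x_j$ differ pairwise
by at most $\delta$. With $t$ as in~\eqref{eq:t}, the error $\ve=\vy-t\vx$
satisfies
\[
\norm{\ve}_\infty\le\tfrac\delta2\norm{\vx}_\infty
\qquad\text{and}\qquad
\norm{\ve}_2^2\le\delta^2g_F(\vx).
\]
\end{lemma}

\begin{proof}
Let $S=\norm{\vx}_2^2$. We have $|q_j-\mu|\le\delta/2$ for all $j$, and
$\frac12\le\theta\le1$. Therefore
$|q_1-t|=(2-2\theta)|q_1-\mu|\le(1-\theta)\delta$ and
$|q_j-t|\le|q_j-\mu|+(2\theta-1)|q_1-\mu|\le\theta\delta$.
Since $e_j=(q_j-t)x_j$, we get
\begin{equation}\label{eq:entry}
|e_1|\le(1-\theta)\,\delta|x_1|
\qquad\text{and}\qquad
|e_j|\le\theta\,\delta|x_j|\quad\text{for } j\ge2 .
\end{equation}

\spara{Bound on the max norm.}
For $j\ge2$, both $\frac12$ and $x_1^2/S$ are at most $x_1^2/(x_1^2+x_j^2)$, so
\[
\theta|x_j|\le\frac{x_1^2\,|x_j|}{x_1^2+x_j^2}\le\frac{|x_1|}{2}.
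\]
Also $1-\theta\le\frac12$. Thus every bound in~\eqref{eq:entry} is at most
$\delta|x_1|/2$.

\spara{Bound on the Euclidean norm.}
By~\eqref{eq:entry}, $\norm{\ve}_2^2\le\delta^2B$, where
$B=(1-\theta)^2x_1^2+\theta^2(S-x_1^2)$.
If $\theta=x_1^2/S$, then $B=x_1^2(S-x_1^2)/S$. This is the contribution of the
pairs $(1,k)$ to $g_F(\vx)$, so $B\le g_F(\vx)$.
If $\theta=\frac12$, then $x_j^2\le S/2$ for all $j$, so
\[
g_F(\vx)=\frac1{2S}\sum_j x_j^2(S-x_j^2)\ge\frac S4=B .
\]
In both cases $\norm{\ve}_2^2\le\delta^2g_F(\vx)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
By~\eqref{eq:ratios}, Lemma~\ref{lemma:row} applies to every row of $\X$ with
$\vx=\vr$. The anchor row has $t=1$ and no error, so $\Xh^r$ has rank exactly
$1$. Taking the maximum of the errors, and summing their squares over the other
$n'-1$ rows, gives the bounds on $\E^r$. The same argument applied to $\X^T$
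gives the bounds on $\E^c$. For each of \eqref{eq:max} and~\eqref{eq:frob}, take
the matrix whose anchor attains the minimum. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
The upper-left $2\times2$ submatrix has determinant $0$, so $(1,1)$ is a possible
anchor. It gives $\vr=(2,L,1,\dots,1)$ and $\vc=(2,2,2)$. The ratios to $\vr$ in
the three rows lie in $\{1\}$, $\{1,2\}$, and $\{0,1\}$, respectively. The ratios
to $\vc$ are constant in each of the first two columns and lie in $[0,1]$ in the
others. Hence every position is marked twice, and $\X=\D_{L,k}$.

Suppose that $\Xh$ has rank at most $1$ and
$\norm{\X-\Xh}_{\max}\le\delta g_{\max}(\vc)=1$. The second column $\mathbf{u}$
of $\Xh$ has entries in $[L-1,L+1]$, so it is nonzero and spans the column space
of $\Xh$. The unit vector $\mathbf{w}=(0,u_3,-u_2)/\sqrt{u_2^2+u_3^2}$ therefore
satisfies $\mathbf{w}^T\Xh=\mathbf{0}$. Using only the last $k$ columns of $\X$,
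we obtain
\[
\norm{\X-\Xh}_2^2\ge\norm{\mathbf{w}^T\X}_2^2
\ge\frac{4k}{1+(u_2/u_3)^2}
\ge\frac{4k}{1+\bigl(\frac{L+1}{L-1}\bigr)^2}
=\frac{2k(L-1)^2}{L^2+1}.
\]
Finally, $(n'-1)g_F(\vr)=2g_F(\vr)<\norm{\vr}_2^2=k+L^2+4$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:single}}

\begin{proof}
The quotient of the two right-hand sides in Proposition~\ref{prop:example} tends
to $2$ when $k\to\infty$ and then $L\to\infty$. Hence no constant below $\sqrt2$
is possible.

For the upper bound, we may assume $n',m'\ge2$, since otherwise $\X$ has
rank~$1$. After transposing if necessary, we have
$\norm{\vc}_\infty\le\norm{\vr}_\infty$. Put $\gamma=\norm{\vc}_\infty/2$. Any
approximation with max-norm error at most $\delta\gamma$
satisfies~\eqref{eq:max}, and $\Xh^c$ is one such approximation.

Order the columns so that $|r_1|\ge|r_2|\ge\cdots$, and let
\[
h=\frac{|r_1r_2|}{\sqrt{r_1^2+r_2^2}}
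\qquad\text{and}\qquad
R=\sum_{j\ge3}r_j^2 .
\]
We have $2g_F(\vr)=\sum_j r_j^2-\sum_j r_j^4\big/\sum_j r_j^2$. The quotient is a
weighted mean of the numbers $r_j^2$, so it does not decrease when only the two
largest are kept. This gives $2g_F(\vr)\ge2h^2+R$. It is therefore enough to find
a rank-$1$ matrix $\Y$ with
\begin{equation}\label{eq:goal}
\norm{\X-\Y}_{\max}\le\delta\gamma
\qquad\text{and}\qquad
\norm{\X-\Y}_F^2\le\delta^2(n'-1)(2h^2+R).
\end{equation}
Whichever of $\Y$ and $\Xh^c$ has the smaller Frobenius error then proves the
theorem.

\spara{The case $h\le\gamma$.}
Fit each row by a multiple of $\vr$ as in~\eqref{eq:t}, but with
$\theta=r_1^2/(r_1^2+r_2^2)$. The estimate~\eqref{eq:entry} remains valid, as it
used only $\frac12\le\theta\le1$. Now $(1-\theta)^2r_1^2+\theta^2r_2^2=h^2$.
Hence every error is at most $\delta h\le\delta\gamma$ in absolute value, and each
row has squared error at most $\delta^2(h^2+R)$. The anchor row is exact,
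so~\eqref{eq:goal} holds.

\spara{The case $h>\gamma$.}
We fit each column by a multiple of $\vc$, keeping column $b$ exact. For
$j\in\{1,2\}\setminus\{b\}$, use the midpoint of the ratios. The error in row $i$
is then at most $\delta|c_i|/2\le\delta\gamma$. Since $c_a=r_b$, the squared error
of the column is at most $\delta^2\bigl((n'-1)\gamma^2+r_b^2/4\bigr)$. If $b\le2$,
there is one such column, and it contributes at most
$\delta^2n'\gamma^2\le2\delta^2(n'-1)h^2$. If $b\ge3$, there are two, and together
they contribute at most $\delta^2(n'-1)(2h^2+r_b^2)$.

To obtain~\eqref{eq:goal}, it remains to fit each column $j\ge3$, $j\ne b$, with
entry-wise error at most $\delta\gamma$ and squared error at most
$\delta^2(n'-1)\rho^2$, where $\rho=|r_j|$. Let $\vz=\X_{:,j}-(r_j/r_b)\vc$ and
$q_i=z_i/c_i$. Then $z_a=q_a=0$. By~\eqref{eq:ratios}, we have
$|z_i|\le\delta\rho$, and the $q_i$ differ pairwise by at most $\delta$; in
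particular $|q_i|\le\delta$. If $\norm{\vz}_\infty\le\delta\gamma$, the fit
$(r_j/r_b)\vc$ has both required properties.

Otherwise $\rho>\gamma$. The interval $J_i=\{s:|z_i-sc_i|\le\delta\gamma\}$ has
center $q_i$ and radius $\delta\gamma/|c_i|\ge\delta/2$. So the intersection of
these intervals contains the midpoint of the $q_i$, but it does not contain $0$.
Let $s$ be its point nearest to $0$. Then $s$ is also the point nearest to $0$ of
some $J_i$ that does not contain $0$. For this $i$,
\[
|s|=|q_i|-\frac{\delta\gamma}{|c_i|}
=|q_i|\Bigl(1-\frac{\delta\gamma}{|z_i|}\Bigr)
\le\delta\Bigl(1-\frac\gamma\rho\Bigr).
\]
The fit $(r_j/r_b+s)\vc$ has entry-wise error at most $\delta\gamma$. Using
$|c_a|\le2\gamma$ and $4\gamma(\rho-\gamma)\le\rho^2$, its squared error in row
$a$ is
\[
s^2c_a^2\le\delta^2\,\frac{4\gamma^2(\rho-\gamma)^2}{\rho^2}
\le\delta^2\gamma(\rho-\gamma)\le\delta^2(\rho^2-\gamma^2).
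\]
The squared error of the column is thus at most
$\delta^2\bigl((n'-1)\gamma^2+\rho^2-\gamma^2\bigr)\le\delta^2(n'-1)\rho^2$,
as required. \qed
\end{proof}

\end{document}
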